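\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\StrategyIteration}{\mbox{\sc Strategy-Iteration}}

\title{A charging proof that strategy iteration is strongly polynomial\\
for turn-based stochastic games with a constant discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Hansen, Miltersen and Zwick proved that \emph{strategy iteration} solves a 2-player turn-based \emph{stochastic game} with $n$ states, $m$ actions and discount factor $\gamma$ within $(m+1)\bigl(1+\log_{1/\gamma}\frac{n^2}{1-\gamma}\bigr)$ iterations. Their proof, like the shorter ones found since, combines the geometric convergence of the algorithm with estimates on reduced costs to show that actions are eliminated at regular intervals. We give a simpler proof. Each iteration is \emph{charged} to the action played at the state whose value has the farthest to fall. By looking at that state alone, we see that no action is charged more than $1+\log_{1/\gamma}\frac{1}{1-\gamma}$ times. The proof starts from the definitions and uses no fixed point theorem, value iteration, convergence rate or reduced costs. It gives the theorem in the sharper form due to Akian and Gaubert.
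\end{abstract}

\section{Introduction}

\emph{Stochastic games}, introduced by Shapley \cite{Shapley53}, describe two opponents who steer a random process. In a \emph{2-player Turn-Based Stochastic Game} (2TBSG), a token moves among finitely many states. The owner of the current state picks an action, which determines a cost and the distribution of the next state. Costs are discounted by a factor of $\gamma<1$ per step. Player~1 wants their expected sum to be small, and player~2 wants it to be large. A game in which only one player has choices is a \emph{Markov Decision Process} (MDP).

Howard's \emph{policy iteration} algorithm \cite{Howard60} solves an MDP by repeatedly evaluating a strategy and then moving, at every state, to the action that looks best. Its extension to games, \emph{strategy iteration}, goes back to Hoffman and Karp \cite{HoKa66}, Denardo \cite{Denardo67} and Rao {\em et al.}~\cite{RCN73}.

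Ye \cite{Ye11} proved that Howard's algorithm needs $O\bigl(\frac{mn}{1-\gamma}\log\frac{n}{1-\gamma}\bigr)$ iterations on an MDP with $n$ states and $m$ actions, which makes it \emph{strongly polynomial} for every fixed~$\gamma$. Hansen, Miltersen and Zwick \cite{HMZ13} saved a factor of~$n$ and extended the result to 2TBSGs. Their main theorem says that strategy iteration reaches an optimal strategy, from any starting point, within
\begin{equation}\label{E-HMZ}
(m+1)\Bigl(1+\log_{1/\gamma}\frac{n^2}{1-\gamma}\Bigr)
\end{equation}
iterations. Scherrer \cite{Scherrer16}, for MDPs, and independently Akian and Gaubert \cite{AkGa13}, for games, shortened the analysis by working in the maximum norm throughout. This also removes $n$ from the logarithm.

The argument of \cite{Scherrer16,AkGa13} is the simplest earlier one that we know. It remains the standard one: Zhong and Ye \cite[Section~3.1]{ZhYe26} give a compact recent account, and Asadi {\em et al.}~\cite{Asadi26} follow the same plan. It has four steps.
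\begin{enumerate}
\item The value iteration operator is a monotone contraction, and its fixed point is the optimal value vector.
\item Strategy iteration does at least as well as value iteration, so its error, in the maximum norm, decreases geometrically.
\item The error of a strategy is bounded from above and from below in terms of the largest \emph{reduced cost} of its actions.
\item Hence the run splits into blocks, in each of which some action is abandoned for good.
\end{enumerate}

We replace these four steps by one lemma about one state. Call the amount by which the value of a state has yet to fall its \emph{gap}. Charge each iteration to the action played at a state with the largest gap. This iteration shrinks the gap of that state to at most a $\gamma$ fraction of its present size. On the other hand, whenever the same action is played again, the gap is still at least a $1-\gamma$ fraction of its present size. If an action is charged $t$ times, we therefore have
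\[\gamma^{\,t-1}\;\ge\;1-\gamma,\]
and the theorem follows. Both claims about the gap are obtained by substitution in a single inequality. Beyond that, we need only the facts used to show that the algorithm is correct. In particular, we never bound the rate at which the value vectors converge. The proof even applies to a variant of the algorithm for which step~2 is false (see Section~\ref{S-concl}).

Our contribution is the proof. The bound it gives, which implies~\eqref{E-HMZ}, is that of Akian and Gaubert \cite[Theorem~5]{AkGa13}. The idea that one action can be held responsible for a fixed fraction of the error is Ye's \cite{Ye11}, and the two claims above are single-state counterparts of steps~2 and~3. Scherrer \cite[Section~8]{Scherrer16} already counts how often the gap of an individual state shrinks, in his analysis of the simplex method. He uses the count to obtain a convergence rate in the maximum norm, and then continues with steps~3 and~4. Here the count is made per action, and it bounds the number of iterations directly.

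Section~\ref{S-2TBSG} defines the games. Sections~\ref{S-basic} and~\ref{S-strat} give the classical correctness proof of strategy iteration, essentially Howard's, in full, so that the iteration bound relies on no outside result. Section~\ref{S-strong} contains the new argument, and Section~\ref{S-concl} a few closing remarks.

\section{2-player turn-based stochastic games}\label{S-2TBSG}

The model and the notion of optimality are those of \cite{HMZ13}.

\begin{definition}[\bf Games]
A 2TBSG consists of a finite set $S$ of \emph{states}, partitioned into the states $S_1$ of player~$1$ and the states $S_2$ of player~$2$; a finite set $A$ of \emph{actions}, partitioned into non-empty sets $A_i$, $i\in S$; and a \emph{discount factor} $0<\gamma<1$. An action $a\in A_i$ is available at state~$i$, has a real \emph{cost} $c(a)$, and leads to state~$j$ with probability $p(a,j)$.
\end{definition}

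We write $n=|S|$ and $m=|A|$. The numbers of states and actions of player~1 are $n_1=|S_1|$ and $m_1=\sum_{i\in S_1}|A_i|$.

\begin{definition}[\bf Strategies and profiles]
A \emph{strategy} of a player selects an action from $A_i$ for each state $i$ of that player. A \emph{profile} $\pi=(\sigma,\tau)$ consists of a strategy $\sigma$ of player~$1$ and a strategy $\tau$ of player~$2$. The action it selects at state~$i$ is denoted by $\pi(i)$.
\end{definition}

\begin{definition}[\bf Values of states and actions]
The \emph{value} $v_\pi(i)$ of a state $i$ is the expectation of $\sum_{t\ge0}\gamma^t c(a_t)$, where $a_0,a_1,\ldots$ are the actions played when $\pi$ is followed from~$i$. The \emph{value} of an action $a$ is
\[q_\pi(a)\;=\;c(a)+\gamma\sum_{j\in S}p(a,j)\,v_\pi(j).\]
\end{definition}

Conditioning on the first move gives the following identity, which we use throughout:
\begin{equation}\label{E-value}
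v_\pi(i)\;=\;q_\pi(\pi(i)).
\end{equation}
Inequalities between vectors are meant coordinatewise.

\begin{definition}[\bf Optimality]
A strategy $\tau$ of player~$2$ is an \emph{optimal counter strategy} against $\sigma$ if $v_{\sigma,\tau}\ge v_{\sigma,\tau'}$ for all $\tau'$. A strategy $\sigma$ of player~$1$ is an optimal counter strategy against $\tau$ if $v_{\sigma,\tau}\le v_{\sigma',\tau}$ for all $\sigma'$. When both hold, the profile $(\sigma,\tau)$ and its two strategies are \emph{optimal}.
\end{definition}

We do not assume that optimal strategies or counter strategies exist. Both facts come out of the proofs below.

\section{Basic results}\label{S-basic}

Discounting enters the analysis through the following observation.

\begin{lemma}\label{L-discount}
For any two profiles $\pi,\rho$ and any action $a$,
\[q_\pi(a)-q_\rho(a)\;\le\;\gamma\,\max_{j\in S}\bigl(v_\pi(j)-v_\rho(j)\bigr).\]
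\end{lemma}

\begin{proof}
The left-hand side is $\gamma$ times a weighted average of the numbers $v_\pi(j)-v_\rho(j)$.
\end{proof}

\begin{lemma}[\bf Improvement]\label{L-improve}
Let $\pi,\rho$ be profiles with $q_\pi(\rho(i))\le v_\pi(i)$ for every state~$i$. Then $v_\rho(i)\le q_\pi(\rho(i))\le v_\pi(i)$ for every state~$i$. The same holds with all inequalities reversed.
\end{lemma}

\begin{proof}
Let $D=\max_j\bigl(v_\rho(j)-v_\pi(j)\bigr)$. By the hypothesis, \eqref{E-value} and Lemma~\ref{L-discount}, every state $i$ satisfies
\[v_\rho(i)-v_\pi(i)\;\le\;v_\rho(i)-q_\pi(\rho(i))\;\le\;\gamma D.\]
Maximizing over $i$ gives $D\le\gamma D$. So $D\le0$, and the second inequality gives the claim. For the reversed statement, negate all costs.
\end{proof}

\begin{lemma}[\bf Optimality condition]\label{L-opt}
Let $\pi=(\sigma,\tau)$. Then $\tau$ is an optimal counter strategy against $\sigma$ if and only if $q_\pi(a)\le v_\pi(i)$ for all $i\in S_2$ and $a\in A_i$. Such a $\tau$ exists for every~$\sigma$. Likewise, $\sigma$ is an optimal counter strategy against $\tau$ if and only if $q_\pi(a)\ge v_\pi(i)$ for all $i\in S_1$ and $a\in A_i$.
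\end{lemma}

\begin{proof}
If the condition on $S_2$ holds, Lemma~\ref{L-improve} gives $v_\rho\le v_\pi$ for every $\rho=(\sigma,\tau')$. Suppose instead that $q_\pi(a)>v_\pi(i)$ for some $i\in S_2$ and $a\in A_i$, and let $\rho$ be $\pi$ with $\pi(i)$ replaced by~$a$. The reversed form of Lemma~\ref{L-improve} gives $v_\rho\ge v_\pi$ and $v_\rho(i)>v_\pi(i)$, so $\tau$ is not an optimal counter strategy. This also shows that any $\tau$ maximizing $\sum_j v_{\sigma,\tau}(j)$ satisfies the condition. The case of player~1 is symmetric.
\end{proof}

\section{Strategy iteration}\label{S-strat}

The algorithm appears in Figure~\ref{F-SI}. Ties may be broken arbitrarily, so the version in \cite{HMZ13}, which breaks them in favor of the current actions, is included.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
$\StrategyIteration(\sigma^0)$. For $k=0,1,2,\ldots$:
\begin{description}
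\item[Evaluate.] Find an optimal counter strategy $\tau^k$ against $\sigma^k$. Let $\pi^k=(\sigma^k,\tau^k)$, and compute $v^k=v_{\pi^k}$ and $q^k=q_{\pi^k}$.
\item[Test.] If $\sigma^k(i)$ minimizes $q^k$ over $A_i$ for every $i\in S_1$, return $\pi^k$.
\item[Update.] For every $i\in S_1$, let $\sigma^{k+1}(i)$ be an action minimizing $q^k$ over $A_i$.
\end{description}}}
\caption{The \StrategyIteration\ algorithm.}\label{F-SI}
\end{figure}

\begin{lemma}\label{L-SI}
The algorithm stops in some iteration $N$, and $\pi^N$ is optimal. For every $k<N$ we have $v^{k+1}\le v^k$, $v^{k+1}\ne v^k$, and
\[v^{k+1}(i)\;\le\;q^k(b)\qquad\text{for all $i\in S_1$ and $b\in A_i$.}\]
\end{lemma}

\begin{proof}
Suppose that the algorithm does not stop in iteration~$k$. Then $q^k(\pi^{k+1}(i))\le v^k(i)$ for every state~$i$, by the update rule if $i\in S_1$, and by Lemma~\ref{L-opt} if $i\in S_2$. Lemma~\ref{L-improve} gives
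\begin{equation}\label{E-step}
v^{k+1}(i)\;\le\;q^k(\pi^{k+1}(i))\;\le\;v^k(i).
\end{equation}
For $i\in S_1$ the middle term is $\min_{b\in A_i}q^k(b)$. As the test failed, it is smaller than $v^k(i)$ for some such~$i$. Thus no profile occurs twice, and the algorithm stops. The last profile satisfies both conditions of Lemma~\ref{L-opt}, so it is optimal.
\end{proof}

\section{Strongly polynomial bound}\label{S-strong}

The \emph{gap} of state $i$ in iteration $k$ is
\[g^k(i)\;=\;v^k(i)-v^N(i).\]
By Lemma~\ref{L-SI}, gaps are non-negative and never increase, and for $k<N$ some gap is positive. For each $k<N$, choose a state $i$ maximizing $g^k(i)$, and \emph{charge} iteration $k$ to the action $\pi^k(i)$.

\begin{lemma}\label{L-main}
Suppose that iteration $k$ is charged to $a\in A_i$. Then
\begin{enumerate}
\item[\rm(a)] $g^\ell(i)\ge(1-\gamma)\,g^k(i)$ for every $\ell$ with $\pi^\ell(i)=a$;
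\item[\rm(b)] $i\in S_1$ and $g^{k+1}(i)\le\gamma\,g^k(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=g^k(i)>0$. For any $\ell\le N$ we have $v^\ell\ge v^N$, so no coordinate of $v^k-v^\ell$ exceeds~$g$. By Lemma~\ref{L-discount},
\begin{equation}\label{E-key}
q^k(b)\;\le\;q^\ell(b)+\gamma g\qquad\text{for every action $b$ and every $\ell\le N$.}
\end{equation}

(a) If $\pi^\ell(i)=a$, then \eqref{E-key} with $b=a$ reads $v^k(i)\le v^\ell(i)+\gamma g$. Subtract $v^N(i)$ from both sides.

(b) Taking $b=a$ and $\ell=N$ in \eqref{E-key} gives $q^N(a)\ge v^k(i)-\gamma g>v^N(i)$, so $i\notin S_2$ by Lemma~\ref{L-opt}. Taking $b=\pi^N(i)$ and $\ell=N$, and using Lemma~\ref{L-SI}, we get $v^{k+1}(i)\le q^k(b)\le v^N(i)+\gamma g$.
\end{proof}

\begin{theorem}\label{T-main}
Let $L=1+\bigl\lfloor\log_{1/\gamma}\frac1{1-\gamma}\bigr\rfloor$. For every initial strategy, \StrategyIteration\ returns an optimal profile, and the number of iterations, including the last one, is at most
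\[1+(m_1-n_1)L\;\le\;(m+1)\Bigl(1+\log_{1/\gamma}\frac{n^2}{1-\gamma}\Bigr).\]
\end{theorem}

\begin{proof}
Optimality was shown in Lemma~\ref{L-SI}. Suppose that iterations $k_1<\cdots<k_t$ are charged to the same action $a\in A_i$. Apply Lemma~\ref{L-main}(a) with $k=k_1$ and $\ell=k_t$, and Lemma~\ref{L-main}(b) to each of $k_1,\ldots,k_{t-1}$. As gaps never increase,
\[(1-\gamma)\,g^{k_1}(i)\;\le\;g^{k_t}(i)\;\le\;\gamma^{\,t-1}g^{k_1}(i).\]
Since $g^{k_1}(i)>0$, we get $\gamma^{t-1}\ge1-\gamma$, that is, $t\le L$.

A charged action belongs to player~1, by~(b). It is not one of the $n_1$ actions of $\sigma^N$, by~(a), since $g^N=0$. Each of the iterations $0,\ldots,N-1$ is charged, so $N\le(m_1-n_1)L$. The inequality in the statement holds because $1+(m_1-n_1)L\le(m+1)L$ and $n\ge1$.
\end{proof}

As $\ln\frac1\gamma\ge1-\gamma$, we have $L\le1+\frac1{1-\gamma}\ln\frac1{1-\gamma}$. For constant $\gamma$ there are thus $O(m)$ iterations.

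The running time follows as in \cite{HMZ13}. To find $\tau^k$, delete the actions of player~1 outside $\sigma^k$, negate the costs, exchange the players, and run the same algorithm. In this inner run the opponent has a single strategy, and Theorem~\ref{T-main} applies again. Altogether $O(m^2L^2)$ profiles are evaluated. Each evaluation solves~\eqref{E-value}, a strictly diagonally dominant $n\times n$ linear system formed directly from the input. Rational linear systems can be solved in strongly polynomial time \cite{Edmonds67}, so the whole algorithm is strongly polynomial for constant~$\gamma$.

\section{Concluding remarks}\label{S-concl}

We have derived the theorem of Hansen, Miltersen and Zwick from the correctness proof of strategy iteration and one further inequality, \eqref{E-key}.

The count uses the greedy choice at only one state per iteration, so it tolerates incomplete updates. Suppose, in the spirit of the randomized algorithm of Mansour and Singh \cite{MaSi99}, that only a random set of states is updated, and that, given the past, each state of $S_1$ is in this set with probability at least $\alpha>0$. The largest gap may now stay unchanged for many iterations. Let a fixed optimal profile $\pi^*=(\sigma^*,\tau^*)$ take the role of~$\pi^N$. Gaps are non-negative, as $v^k\ge v_{\sigma^k,\tau^*}\ge v_{\pi^*}$, and they never increase, as \eqref{E-step} still holds. If the test fails, some gap is positive, since a full update would lower it. Choose a state $i$ of largest gap before the set is drawn, and charge the iteration only if $i$ is in the set. The proofs in Section~\ref{S-strong} show, as before, that $i\in S_1$ and that there are at most $(m_1-n_1)L$ charges. Each iteration in which the test fails is charged with conditional probability at least~$\alpha$, so the expected number of iterations is at most $1+(m_1-n_1)L/\alpha$.

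Some dependence on $\gamma$ is unavoidable: when the discount factor may approach~$1$, the algorithm can take exponentially many iterations, as shown by Friedmann \cite{Friedmann09} for games and by Zhong and Ye \cite{ZhYe26b} even for deterministic MDPs. Our argument does not settle whether the factor $\ln\frac1{1-\gamma}$ is needed.

\end{document}
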